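# Approximately Reconstructing Arbitrary Strings from Few Traces: Rare Insertions and Deletions, Frequent Flips

Claude

*Autonomous unpublished manuscript*

**Abstract**—An unknown binary string of length $n$ is observed through $m$ independent traces. In each trace, bits are flipped with a fixed probability $0<p<1/2$ and are inserted and deleted at rate $q$. We determine how accurately an *arbitrary* string can be recovered when $q$ is below a constant depending on $p$, $n\ge q^{-2}$, and $\mathrm{polylog}(1/q)\le m\le q^{-1/8}$. In this range the best edit distance that can be guaranteed is $qn\,m^{-2/5}$, up to powers of $\log(1/q)$. We give a decoder that attains this bound, given $n$ and the channel rates, and we prove a matching lower bound. In particular, at a small constant rate $q$, a number of traces independent of $n$ leaves far fewer errors than there are insertions and deletions in a single trace. For fixed rational rates the decoder runs in polynomial time.

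## I. INTRODUCTION

Let $t$ be a binary string of length $n$, sent $m$ times over a channel that inserts and deletes bits at rate $q$ and flips bits with probability $p$. Suppose that $p$, $q$ and $m$ stay fixed while $n$ grows. Exact recovery is then out of reach, and the natural aim is a string close to $t$ in edit distance. How close can we get if nothing is assumed about $t$?

Our starting point is the work of Kannan and McGregor [12], which extended that of Batu et al. [2] from deletions to this channel. Its two results may be summarized as follows.

*Theorem 1.1 ([12]):* With high probability,

1. almost every string can be reconstructed from $O(\log n)$ traces when $p<1/2$ is constant and $q=O(1/\log^2 n)$;
2. every string without runs of length $n^\epsilon$ can be reconstructed, apart from the exact lengths of long alternating stretches, from $O(1)$ traces when $p=0$ and $q=O(n^{-1/2-\epsilon})$.

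That paper closes by asking for methods that handle arbitrary strings, and for methods that handle constant rates. We treat both at once, in the approximate sense. We keep the constant flip probability of the first result and the constant number of traces of the second.

Later work has mostly concerned exact recovery. For random strings see [18], [11]. For arbitrary strings, $\exp(O(n^{1/3}))$ traces suffice at constant rates [9], [13]. For the deletion channel, quasipolynomially many traces suffice [4], [15], and superpolynomially many are necessary [16].

Approximate recovery was studied by Davies et al. [8] for strings satisfying run-length or density assumptions. For *random* strings a constant number of traces is enough. This was shown by Chakraborty, Das and Krauthgamer [5] for rare insertions and deletions, and by Chase and Peres [6] and Chen et al. [7] for deletions. Chen et al. list the worst case as a direction for future work. We know of no earlier determination of the worst-case accuracy in the presence of constant flip noise.

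Our results assume that $q$ is small in terms of $p$ and that $n\ge q^{-2}$. First, if $\mathrm{polylog}(1/q)\le m\le q^{-1/8}$, every string can be recovered to within edit distance $qn\,m^{-2/5}\,\mathrm{polylog}(1/q)$ (Theorem 4.1). Second, if $p>0$ and $m\le q^{-1/8}$, every decoder makes $\Omega(qn\,(m\log 2m)^{-2/5})$ errors on some string (Theorem 5.1). Thus for fixed $0<\alpha\le 1/8$, the optimal error with $q^{-\alpha}$ traces is $q^{1+2\alpha/5+o(1)}n$ as $q\to0$.

Here is the intuition for the exponent. Consider a string of 0's with a 1 every $K/q$ positions. In a trace these 1's are lost among the flipped 0's. About $K$ of them must be pooled before they can be seen, and over that distance the trace drifts by about $K$ positions. The gap between two neighbouring 1's fluctuates by $\sqrt K$. A measurement of one gap therefore collects noise from $K\cdot\sqrt K$ pairs of positions, with weights of size $\sqrt K$, and has variance $K^{5/2}$. With fewer than $K^{5/2}$ traces we should expect about one error per gap, which is $qn/K$ errors.

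Most of our work goes into showing that no string is substantially harder than this one. We borrow two organizing devices from [12]: anchors, and promises about the transmission. Our anchors, however, need not be recognizable in any single trace.

**Note:** The threshold on $q$ is very small, and the degree of the polynomial running time grows with $m$. We make no claim that the decoder is practical.

## II. PROBLEM AND DEFINITIONS

The channel has a deletion rate $q_1$, an insertion rate $q_2$ and a flip probability $p<1/2$, where $q_1,q_2\le q$. It repeats the following step until its input is exhausted. With probability $q_2$ it emits a uniform random bit. Otherwise it consumes the next input bit. That bit is deleted with probability $q_1$, and is otherwise emitted after being flipped with probability $p$. The case $q_1=q_2=q$ is the channel of [12].

The sequence of steps is the *history*, and the output is the *trace*. We write $P_t$ for the law of a trace of $t$, and
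$$\mathrm{BC}(s,t)=\sum_y\sqrt{P_s(y)P_t(y)}.$$
The edit distance $\mathrm{ed}$ counts insertions, deletions and substitutions. The word "distance" on its own means Hamming distance. For an interval $I$ of positions, $t[I]$ is the corresponding substring.

Throughout, $p$ is fixed, constants may depend on $p$, and $q$ is sufficiently small. Put
$$\theta=1-2p,\qquad \lambda=\lceil\ln^2(1/q)\rceil,\qquad \ell=\lfloor 1/q\rfloor .$$
Let $\mu=1+O(q)$ be the expected number of output bits per input bit. The notation $\tilde O$ hides constant powers of $\lambda$. A quantity is *negligible* if it is $e^{-\Omega(\lambda)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability. Union bounds over $\mathrm{poly}(1/q)$ such events are made without comment.

We use two standard inequalities.

* **Freedman's inequality [10].** Consider martingale differences bounded by $b$. The probability that their sum is at least $x$ while their conditional variances sum to at most $V$ is at most $\exp(-x^2/(2V+2bx))$.
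* **Hypercontractivity [14, Ch. 10].** Let $0<p<1/2$, let the $\xi_j$ be independent standardized Bernoulli($p$) variables, and let $\xi_A=\prod_{j\in A}\xi_j$. For $\nu\ge2$, we have $\|\sum_A c_A\xi_A\|_\nu^2\le\sum_A(\nu/p)^{|A|}c_A^2$.

## III. SHORT TRANSMITTED STRINGS

In this section we show that one trace tells apart any two short strings that are far apart in edit distance. Let $K$ be a power of 16 with $1\le K\le q^{-1/20}$, and set
$$T=K^{7/2},\qquad M=T\ell,\qquad w=\lambda\sqrt T,\qquad \sigma=\lambda K,\qquad R=\lambda^8w .$$
Let $u$ and $v$ be strings of length at most $M$. For use in Section IV, traces in this section are *padded*: after the last input bit, the channel continues to insert until its first non-insertion step.

*Definition 3.1:* The strings $u,v$ are *separated* if some set of padded traces has probability at least $1-q^{40}$ under $u$ and at most $q^{40}$ under $v$.

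**For the rest of this section we assume that $u$ and $v$ are not separated.** We shall align them at cost $\tilde O(K^{5/2})$.

Let $o(z)$ be the number of bits emitted for the first $z$ input bits, and let $e(z)=o(z)-\mu z$.

*Lemma 3.1 (Drift promise):* For either input, w.o.p. the padding has length at most $\lambda$ and
$$|e(z')-e(z)|\le \tfrac{\lambda}{4}\sqrt{1+q(z'-z)}\qquad\text{for all }z<z'.$$

*Proof:* The number $Z$ of bits emitted for one input bit satisfies $\mathbb E\exp(x(Z-\mu))\le\exp(O(qx^2))$ for $|x|\le1$. Apply the Chernoff method with $x=\pm(1+q(z'-z))^{-1/2}$. The padding length is geometric. ■

Under this promise $|e(z)|\le w/2$ everywhere. Also, for $G\ge1$, the function $e$ varies by at most $\lambda\sqrt G/2$ over any $3G\ell$ positions. The lengths of $u$ and $v$ differ by at most $4w$, since otherwise the length of the trace would separate them.

*Definition 3.2:* Let $I$ be an interval of input positions. A *witness on $I$ of cost $V\ge1$* is a function $S$ of the trace with the following properties.

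1. $|S|=\tilde O(w^3)$.
2. If the drift promise holds up to the right end of $I$, then $S$ depends only on bits emitted by that time.
3. W.o.p., given the history to the left of $I$, the conditional mean of $S$ is at least $0.9$ under $u$ and at most $0.1$ under $v$, and its conditional second moment is at most $V$ under both.

*Lemma 3.2 (Witnesses are scarce):* Witnesses on disjoint intervals, with costs $V_1,V_2,\dots$, satisfy $\sum_k1/V_k\le\lambda$.

*Proof:* Clip the $k$th witness to $[-10V_k,10V_k]$, which moves its conditional mean by at most $0.1$. Divide by $V_k$ and call the result $X_k$.

For the analysis, set $X_k=0$ if the promise has failed by the end of its interval. This makes the sequence adapted to the history. W.o.p. it changes no value, and it changes the conditional moments only negligibly.

Now $|X_k|\le10$. W.o.p. the conditional variance of $X_k$ is at most $1/V_k$, and its conditional mean is at least $3/(4V_k)$ under $u$ and at most $1/(4V_k)$ under $v$. Let $\Sigma=\sum_k1/V_k$. By Freedman's inequality, the test $\sum_kX_k\ge\Sigma/2$ errs with probability $e^{-\Omega(\Sigma)}$ plus a negligible term. If $\Sigma>\lambda$, it separates $u$ and $v$. ■

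When computing the moments of a witness we may ignore two kinds of event.

* An event of negligible probability. By Markov's inequality, its conditional probability is negligible w.o.p.
* The occurrence of an insertion or deletion among $\tilde O(K^{5/2}w)$ specified positions of $I$. This changes the first two moments by $\tilde O(qK^{5/2}w^7)=\tilde O(qK^{15})=o(1)$.

We next build the local statistics from which witnesses are made.

*Definition 3.3:* *Block* $k$ is the interval $[kR,(k+1)R)$, and $I_k(c)$ is the union of blocks $k-c,\dots,k+c$. A block is *interior* if it is at least 30 blocks from the ends of both strings. A word is *periodic* if it has a period at most $2\lambda w$. It is *nearly periodic* if it is within distance $4\lambda^2$ of a periodic word.

Fix an interior block $k$ and $c\in\{1,20\}$. Write $I=I_k(c)$ and $I^+=I_k(c+1)$. A *window* is a substring of $u$ or $v$ occupying $I_k(c+2)+x$, where the *shift* $x$ satisfies $|x|\le\lambda w$. The *neighbours* of a window are the windows of either string whose shift is within $20w$ of its own.

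Let $A$ be a window with shift at most $\lambda w/2$ in absolute value and with no period at most $20w$. A *detector* for $A$ is a function $\Phi$ with $|\Phi|=\tilde O(1)$ such that, for every neighbour $B$ of $A$,
$$\mathbb E\,\Phi(\tilde B)=\mathbf 1[B=A\text{ as words}]\pm\text{negligible}.$$
Here $\tilde B$ is $B$ with each bit flipped independently with probability $p$.

*Lemma 3.3 (Detectors exist):*

(a) If $u[I^+]$ is not nearly periodic, some window has a *strong* detector. This is a detector that vanishes w.o.p. on $\tilde B$ for all but $\tilde O(1)$ neighbours $B$.

(b) Suppose that $u[I^+]$ and $v[I^++g]$, with $|g|\le10w$, are both within distance $5\lambda^2$ of the same periodic word. Suppose also that $u[I]$ or $v[I+g]$ differs from the corresponding part of that word. Then some window has a *weak* detector. This is a detector that reads $O(\log\lambda)$ coordinates and has exactly the stated means.

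The first step of the proof is a form of the "few matches or almost periodicity" dichotomy of Bringmann, Künnemann and Wellnitz [3]. Isolating a word on few coordinates and inverting the noise there is a device from population recovery [19].

*Proof:* In each case we find a starting window and a *pool* of $\tilde O(1)$ windows containing it.

In case (a), start with the window $A^0$ of $u$ at shift 0. The pool consists of all windows within distance $\lambda^2$ of $A^0$. We claim that it has fewer than $200\lambda^4$ members.

If not, one string contributes $r=100\lambda^4$ of them. Let $0=d_1<\dots<d_r\le2\lambda w$ be their shifts, measured from the smallest. For each $i$, the word $A^0$ and its translate by $d_i$ disagree in at most $2\lambda^2$ places. For $j<|A^0|-2\lambda w$, let $f(j)\in[0,1]$ be the average of the bits $A^0_{j+d_i}$. Then
$$\sum_j|f(j)-A^0_j|\le2\lambda^2,\qquad |f(j+d_2)-f(j)|\le\frac{2\lambda^2}{r}=\frac1{50\lambda^2}.$$
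Suppose that $f(j)$ and $f(j+d_2)$ round to different bits. Then $f$ lies in $[1/4,3/4]$ at $10\lambda^2$ successive terms of the progression $j+d_2\mathbb Z$, contradicting the first inequality. So the rounding of $f$ has period $d_2$. It differs from $A^0$ in at most $4\lambda^2$ places, which makes $u[I^+]$ nearly periodic. This proves the claim.

In case (b), let $P\le2\lambda w$ be a period of the periodic word. Call a pair of unequal bits at distance $P$ a *defect*. Each of $u[I^+]$ and $v[I^++g]$ has at most $10\lambda^2$ defects. Every residue class modulo $P$ has more than $5\lambda^2$ positions in $I$, so $u[I]$ or $v[I+g]$ contains a defect. Start with the corresponding window, at shift 0 or $g$, and *fix* the two coordinates of that defect. The pool consists of the windows that agree with the starting window on these coordinates. It has at most $20\lambda^2$ members.

In both cases, call a pool member a *rival* of the current window if it is a neighbour of it, agrees with it on the fixed coordinates, and is a different word. In case (a) we also require a rival to be within distance $\lambda$ of the current window.

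While a rival exists, fix a coordinate on which it differs from the current window. Choose a value for this coordinate that is taken by at most half of the pool members still consistent with the earlier choices. Whichever of the two windows has this value becomes current.

The process ends after $O(\log\lambda)$ rounds, with a window $A$ and a set $F$ of fixed coordinates. The shift has moved by $O(w\log\lambda)$. In case (a), $A$ is within distance $O(\lambda\log\lambda)$ of $A^0$, so every window within distance $\lambda$ of $A$ is in the pool. Hence each neighbour $B\ne A$ either disagrees with $A$ on $F$ or, in case (a) only, is at distance more than $\lambda$ from $A$.

The word $A$ has no period at most $20w$. In case (a) such a period would make $u[I^+]$ nearly periodic. In case (b) it would repeat the chosen defect more than $10\lambda^2$ times.

Writing bits as $\pm1$, put
$$\Phi_0(y)=\prod_{j\in F}\frac{1+y_jA_j/\theta}{2}.$$
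Then $|\Phi_0|\le\theta^{-|F|}=\tilde O(1)$, and $\mathbb E\,\Phi_0(\tilde B)$ is the indicator that $B$ agrees with $A$ on $F$. This settles (b).

For (a), multiply $\Phi_0(y)$ by the indicator of the following event: for every neighbour $B$ at distance more than $\lambda$ from $A$, the word $y$ is strictly closer to $A$ than to $B$ on the coordinates outside $F$. By Hoeffding's inequality, w.o.p. this event holds for $\tilde A$ and fails for each such $\tilde B$. For the other neighbours $B\neq A$ the mean remains zero, because the two factors read disjoint coordinates. ■

Suppose that one of the two strings is subjected to flips only. Let $\Phi(x)$ be the value of the detector on the noisy neighbour at shift $x$. For real coefficients $c_x$,
$$\text{weak:}\quad \operatorname{Var}\sum_xc_x\Phi(x)\le\tilde O(1)\sum_xc_x^2, \tag{1}$$
$$\text{strong:}\quad \mathbb E\Big(\sum_xc_x\Phi(x)\Big)^2\le\sum_x\omega_xc_x^2,\quad\text{where }\omega_x\ge0,\ \sum_x\omega_x=\tilde O(1). \tag{2}$$
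The weights $\omega_x$ do not depend on the coefficients. Inequality (1) holds because each $\Phi(x)$ shares coordinates with at most $|F|^2$ others. Inequality (2) follows from Cauchy–Schwarz, applied separately to the $\tilde O(1)$ exceptional neighbours and to the rest.

*Definition 3.4:* An interior block $k$ is *matched* if $u[I_k(20)]=v[I_k(20)+h_k]$ for some $|h_k|\le10w$. An unmatched interior block is *mild* if $u[I_k(21)]$ is nearly periodic and is within distance $\lambda$ of $v[I_k(21)+h_k]$ for some $|h_k|\le10w$. In either case we fix such an $h_k$. All other blocks of $u$ are *severe*.

*Lemma 3.4 (Few blocks are unmatched):* There are $\tilde O(w)$ mild blocks and $\tilde O(1)$ severe blocks.

*Proof:* Only $O(1)$ blocks are not interior. For each unmatched interior block we construct a witness on $I_k(24)$, of cost $\tilde O(w)$ if the block is mild and $\tilde O(1)$ if it is severe. Lemma 3.2, applied to each residue class of $k$ modulo 50, then gives the result. We may assume the drift promise, and that $I_k(24)$ suffers no insertion or deletion.

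If the block is mild, or if $u[I_k(21)]$ is not nearly periodic, apply Lemma 3.3 with $c=20$. It gives a window $A$, starting at a position $z$, and a detector. Let $S$ be the sum of this detector over the trace positions within $2w$ of $\mu z$.

The terms of $S$ read noisy windows that start within $3w$ of $z$, including the one at $z$. Among these, $A$ occurs exactly once in its own string. It does not occur in the other string, since the block is unmatched. So $S$ or $1-S$ is a witness, and its cost is given by (1) or (2).

In the remaining case, $u[I_k(21)]$ is at distance more than $\lambda$ from $v[I_k(21)+g]$ for every $|g|\le10w$. Let $z$ be the left end of $I_k(22)$, and read one window length of the trace from position $\lfloor\mu z\rfloor$. This is a noisy copy of a window with shift at most $w$ in absolute value. Every such window of $u$ is at distance more than $\lambda$ from every such window of $v$. The indicator that the nearest of these windows belongs to $u$ is therefore a witness of cost 1. ■

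*Definition 3.5 (Anchors):* A matched block $k$ is *plain* if $u[I_k(1)]$ is periodic. A matched block that is not plain is *weak* if $u[I_k(2)]$ is nearly periodic, and *strong* otherwise. The *zone* of block $k$ is $I_k(5)$.

Choose a maximal family of strong blocks with disjoint zones. Then add weak blocks for as long as the zones can be kept disjoint. The chosen blocks are the *anchors*.

Every strong block is within 10 blocks of a strong anchor, and every weak block is within 10 blocks of some anchor.

For each anchor $i$, Lemma 3.3 with $c=1$ gives a detector of the same type as the anchor. Its word occurs at some position $z_i$ in $u$, and at $z_i+h_i$ in $v$. Let $\Phi_i(j)$ be the value of this detector on the trace read from position $j$. Put $\tau_i=o(z_i)$ under $u$, and $\tau_i=o(z_i+h_i)$ under $v$.

Condition on the insertions and deletions. If they obey the drift promise and avoid the zone of $i$, then
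$$\mathbb E\,\Phi_i(j)=\mathbf 1[j=\tau_i]\pm\text{negligible}\qquad\text{for }|j-\mu z_i|\le8w, \tag{3}$$
and (1) or (2) applies. Under the promise these statistics read only bits coming from their own zones, so different anchors are conditionally independent.

It remains to control the shifts $h_i$. For $G=K,2K,4K,\dots,T$, partition $[0,M)$ into *cells of size $G$*, each of length $G\ell$. The cells form a binary tree. An anchor $i$ belongs to the cells containing $z_i$. A cell of size $K^2$ is a *region*, and there are $K^{3/2}$ regions.

*Lemma 3.5 (Weak anchors can be located in bulk):* All but $\tilde O(K^{5/2})$ of the weak anchors can be declared *eligible* in such a way that the following hold.

1. Eligible anchors $i,i'$ in the same region satisfy $|h_i-h_{i'}|\le3\sigma$.
2. Each eligible anchor $i$ has a set $J_i$ of $O(\sigma)$ trace positions, all within $3w$ of $\mu z_i$. This set is computed from the detectors of ineligible weak anchors to the left of $i$. Under $u$, w.o.p. $\tau_i\in J_i$.

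*Proof:* Let $N=\lambda^{C_1}K$, where $C_1$ is a large integer constant. For a set $\Gamma$ of $N$ weak anchors and an integer $|a|\le w$, put
$$Y_\Gamma(a)=\sum_{i\in\Gamma}\ \sum_{j:\,|j-\mu z_i-a|\le\sigma}\Phi_i(j).$$
We claim that, under either input, w.o.p.
$$\big|Y_\Gamma(a)-\#\{i\in\Gamma:|\tau_i-\mu z_i-a|\le\sigma\}\big|\le N/10. \tag{4}$$
Since $qNR=o(1)$, w.o.p. at most $\lambda$ of the zones suffer an insertion or deletion, and these contribute $\tilde O(K)$. Given the insertions and deletions, the other inner sums are independent. They are bounded by $\tilde O(K)$, have variance $\tilde O(K)$, and have the means given by (3). The hidden powers of $\lambda$ do not depend on $C_1$, so Freedman's inequality proves (4) when $C_1$ is large.

In a region with fewer than $3N$ weak anchors, none is eligible. In any other region, let $\Gamma_0$ consist of the $N$ leftmost weak anchors. Order the weak anchors of the region by $h_i$, and let $\Gamma_-$ and $\Gamma_+$ be the first $N$ and the last $N$. The weak anchors outside these three sets are eligible. At most $3NK^{3/2}$ weak anchors are excluded in all.

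Suppose that assertion 1 fails. Then every shift in $\Gamma_+$ exceeds every shift in $\Gamma_-$ by more than $3\sigma$. Consider the event that $Y_{\Gamma_-}(a)+Y_{\Gamma_+}(a)\ge3N/2$ for some $a$. The drift varies by at most $\sigma/2$ across the region, so by (4) this event holds w.o.p. under $u$. Under $v$, two anchors counted in (4) for the same $a$ satisfy $\mu|h_i-h_{i'}|\le5\sigma/2$. So only one of $\Gamma_-,\Gamma_+$ can be counted, and the event fails w.o.p. This separates $u$ and $v$, a contradiction.

For assertion 2, let $\hat a$ be the least $a$ with $Y_{\Gamma_0}(a)\ge N/2$, or 0 if there is none. Put $J_i=\{j:|j-\mu z_i-\hat a|\le2\sigma\}$. Under $u$, (4) shows that w.o.p. such an $a$ exists, and that every such $a$ is within $\sigma$ of the drift at some anchor of $\Gamma_0$. Hence $\tau_i\in J_i$. ■

For a strong anchor we put $J_i=\{j:|j-\mu z_i|\le w\}$. A *group* in a cell of size $G$ is either a single strong anchor of that cell, or a nonempty set of between $G/(4K)$ and $G/K$ of its eligible anchors. The next lemma is where the exponent $5/2$ arises.

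*Lemma 3.6 (A change of shift is a witness):* Let $\Gamma,\Gamma'$ be groups in a cell of size $G$. Suppose that $|h_i-h_{i'}|\ge\Delta\ge G/K$ for all $i\in\Gamma$ and $i'\in\Gamma'$. Then the smallest interval containing their zones carries a witness of cost $\tilde O(K^{5/2}/\Delta)$.

*Proof:* Let $\rho=\lambda\sqrt G\le w$. Take one anchor from each group, name them so that $i<i'$, and put $\delta=h_{i'}-h_i$. Define
$$\psi(x)=\begin{cases}(1-x/(\mu\delta))\,\mathbf 1[|x|\le5\rho]&\text{if }|\delta|\le3\rho,\\ \mathbf 1[|x|\le\rho]&\text{otherwise,}\end{cases}$$
$$S_{ii'}=\sum_{j\in J_i}\sum_{j'}\Phi_i(j)\,\Phi_{i'}(j')\,\psi\big(j'-j-\mu(z_{i'}-z_i)\big).$$
Let $S$ be the average of $S_{ii'}$ over the $|\Gamma||\Gamma'|$ pairs. We have $|\psi|=O(\max(1,\rho/\Delta))$ and $|S|=\tilde O(w^3)$, and all positions used lie in the range of (3).

We may assume the drift promise, and that the zones of the two groups suffer no insertion or deletion. Condition on the whole history except the flips in these zones. This fixes the sets $J_i$.

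*The mean.* Up to a negligible error, $S_{ii'}$ has conditional mean $\mathbf 1[\tau_i\in J_i]\,\psi(X)$, where $X=\tau_{i'}-\tau_i-\mu(z_{i'}-z_i)$. We now average this over the history inside the interval.

Under $u$, the variable $X$ has mean 0. W.o.p. $|X|\le\rho/2$ and $\tau_i\in J_i$. So the mean of $S$ is $1+o(1)$.

Under $v$, the variable $X-\mu\delta$ has mean 0 and is w.o.p. at most $\rho/2$ in absolute value. It is independent of the history before $z_i+h_i$, which determines whether $\tau_i\in J_i$. For either form of $\psi$, the mean of $S$ is therefore $o(1)$.

*The second moment.* Return to the conditioning above. For arbitrary coefficients $c(i,j)$,
$$\mathbb E\Big(\frac1{|\Gamma|}\sum_{i\in\Gamma}\sum_jc(i,j)\Phi_i(j)\Big)^2\le\sum_{i,j}\omega(i,j)\,c(i,j)^2 .$$
For a strong anchor the weights are those of (2), with total $\tilde O(1)$. For a weak group, (1), independence and Cauchy–Schwarz allow
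$$\omega(i,j)=\frac{\tilde O(1)}{|\Gamma|^2}+\frac{\mathbf 1[j=\tau_i]}{|\Gamma|}.$$
In both cases, a set containing at most $x$ positions for each anchor has weight $\tilde O(1+xK/G)$. The same holds for $\Gamma'$, with weights $\omega'$.

The two groups are independent, and inequalities between positive semidefinite matrices are preserved by tensor products. So $\mathbb ES^2$ is at most $\max\psi^2$ times the $\omega\otimes\omega'$ weight of the index pairs that occur in $S$.

Given a position for one anchor, only $O(\rho)$ positions occur for each anchor of the other group. If one group is strong, we sum over its positions last. If both are weak, we split the pairs according to which anchor is on the left, and sum over the $O(\sigma)$ positions of the left anchor last. This gives
$$\mathbb ES^2\le\tilde O(1)\,\max\Big(1,\frac G{\Delta^2}\Big)\Big(1+\frac K{\sqrt G}\Big)\cdot\begin{cases}1+K^2/G&\text{if both groups are weak,}\\1&\text{otherwise.}\end{cases}$$

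Suppose that both groups are weak and $G\le K^2$. Since $G\ge K$, the bound is $\tilde O(\max(K^{3/2},K^{5/2}/\Delta^2))$. Both groups lie in one region, so $1\le\Delta\le3\sigma=\tilde O(K)$ by Lemma 3.5. The bound is therefore $\tilde O(K^{5/2}/\Delta)$.

In all other cases the last factor is at most 2. As $G/\Delta\le K$, the bound is $\tilde O(\max(1,K/\Delta)\sqrt K)$. This is again $\tilde O(K^{5/2}/\Delta)$, because $\Delta\le20w=\tilde O(K^{7/4})$. ■

Call a cell of size $G$ *heavy* if it contains a strong anchor or at least $G/K$ eligible anchors. We *retain* every strong anchor, and every eligible anchor all of whose cells are heavy. The maximal cells that are not heavy are disjoint, so together they contain at most $T/K=K^{5/2}$ eligible anchors. Thus only $\tilde O(K^{5/2})$ anchors are not retained.

*Lemma 3.7 (The shifts vary little):* The sum of $|h_i-h_{i'}|$ over consecutive retained anchors is $\tilde O(K^{5/2})$.

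*Proof:* First consider consecutive retained anchors with different shifts that lie in the same cell of size $K$. Each anchor is a group by itself, so Lemma 3.6 applies with $\Delta=|h_i-h_{i'}|$. Taking alternate pairs makes the intervals disjoint. By Lemma 3.2, these differences have sum $\Sigma_1=\tilde O(K^{5/2})$.

Next, in each heavy cell $Q$ of size $G$, select one strong anchor if there is one, and otherwise select $G/K$ eligible anchors. Let $h_Q$ be a median of the selected shifts.

Let $Q$ be heavy, with a heavy parent $Q'$ of size $G$, and put $\Delta=|h_Q-h_{Q'}|$. The values $\Delta<G/K$ contribute at most $2T/K$ on each level. If $\Delta\ge G/K$, say with $h_Q<h_{Q'}$, take the selected anchors of $Q$ with shift at most $h_Q$, and the selected anchors of $Q'$ with shift at least $h_{Q'}$. These are two groups in $Q'$ that satisfy the hypothesis of Lemma 3.6.

Apply Lemma 3.2 on each of the $O(\log 2K)$ levels, once for left children and once for right children. It shows that the sum $\Sigma_2$ of $|h_Q-h_{Q'}|$ over all such tree edges is $\tilde O(K^{5/2})$.

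Finally, consider the cells of size $K$ that contain retained anchors. All their ancestors are heavy, and for each of them $h_Q$ is the shift of one of its retained anchors. A left-to-right tour of these leaves crosses each tree edge at most twice. By the triangle inequality, the sum in the lemma is at most $3\Sigma_1+2\Sigma_2$. ■

We can now build the alignment. Working from left to right, assign to each block $k$ of $u$ a shift $\eta_k\in[-10w,10w]$ by the first rule that applies. A *mismatch* of block $k$ is a position $j$ in it at which $v_{j+\eta_k}$ is undefined or differs from $u_j$.

1. If $k$ is within 10 blocks of a retained anchor, use the shift of the nearest one. There are no mismatches.
2. If $k$ is severe, keep the previous shift (initially 0). There are at most $R$ mismatches.
3. Otherwise $k$ is mild, weak or plain. Use $h_k$ if block $k-1$ is severe, and keep the previous shift if it is not.

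We claim by induction that a block treated by rule 3 has at most $9\lambda^2$ mismatches, and none if it is plain. There is a periodic word $\pi$, which we extend in both directions, within distance $4\lambda^2$ of $u[I_k(1)]$ and within distance $5\lambda^2$ of $v[I_k(1)+h_k]$. For a plain block we can take both distances to be zero. So it suffices to show that $\pi$ is invariant under translation by $\eta_k-h_k$.

This is clear if $\eta_k=h_k$. Otherwise $\eta_k=\eta_{k-1}$, and block $k-1$ has at most $9\lambda^2$ mismatches. If $\pi$ differed from its translate, the two would differ at least once in every $2\lambda w$ positions. The right half of block $k-1$ would then have at least $R/(4\lambda w)-1-9\lambda^2>9\lambda^2$ mismatches. This contradiction proves the claim.

A weak block treated by rule 3 is within 10 blocks of an anchor that was not retained, so there are $\tilde O(K^{5/2})$ such blocks. By Lemma 3.4, the mild and severe blocks contribute $\tilde O(w)$ mismatches. By Lemmas 3.4 and 3.7,
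$$\sum_k|\eta_k-\eta_{k-1}|=\tilde O(K^{5/2}).$$
The edit distance is at most this sum, plus the number of mismatches, plus $O(w)$ for the two ends. Since $w=\tilde O(K^{7/4})$, we have established the following.

*Theorem 3.1:* Fix $p<1/2$. There is a constant $C_2$ such that the following holds for all sufficiently small $q$, all $q_1,q_2\le q$, and every power of sixteen $K$ with $1\le K\le q^{-1/20}$. Any two strings of length at most $M=K^{7/2}\ell$ whose edit distance is at least $D=\lceil\lambda^{C_2}K^{5/2}\rceil$ are separated.

## IV. ARBITRARY TRANSMITTED STRINGS

We now remove the restriction on the length. Keep $K$, $M$ and $D$ as in Theorem 3.1, and assume $n\ge q^{-2}$. Note that $M\le q^{-2}$.

*Lemma 4.1 (Distant strings have nearly disjoint traces):* If $s$ and $t$ have length $n$ and $d=\mathrm{ed}(s,t)\ge6Dn/M$, then $\mathrm{BC}(s,t)\le q^{d/D}$.

*Proof:* Consider a history of $s$ and a history of $t$ with the same output $y$, and run them together. If the next step of either history is a deletion, perform it, giving priority to $s$. Otherwise perform the next step of both, so that they emit the same bit. Each joint step consumes at most one bit of each string.

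Cut this joint history into *pieces*. End the current piece as soon as the two substrings it has consumed are at edit distance $D$, or one of them has length $M$, or the histories finish. Call the piece *far* in the first case.

A joint step changes the edit distance by at most 1, so every piece has edit distance at most $D$. The number $J$ of pieces therefore satisfies $J\ge d/D\ge6n/M$. At most $2n/M+1\le3n/M$ pieces are not far, so at least half of the pieces are far.

Let $Q_u(y)$ be the total weight of the step sequences that consume exactly $u$ and emit $y$, where the weight of a sequence is the product of its step probabilities. Such a sequence may end with insertions, and $(1-q_2)Q_u$ is exactly the law of the padded trace of $u$. Hence
$$\beta(u,v):=\sum_y\sqrt{Q_u(y)Q_v(y)}$$
is always at most 2. For a far piece it is at most $4q^{20}$, by Theorem 3.1 and Cauchy–Schwarz on the separating set and its complement.

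Grouping pairs of histories by their cuts gives
$$P_s(y)P_t(y)\le\sum\prod_{k=1}^JQ_{s^k}(y^k)\,Q_{t^k}(y^k).$$
The sum is over factorizations of $s$, $t$ and $y$ into $J\ge d/D$ parts, where $|s^k|,|t^k|\le M$ and at least half of the pairs $(s^k,t^k)$ are far. Take square roots, use their subadditivity, and sum over $y$. We obtain
$$\mathrm{BC}(s,t)\le\sum_{J\ge d/D}\big((M+1)^2\cdot4q^{10}\big)^J\le\sum_{J\ge d/D}q^{2J}\le q^{d/D}.\qquad\blacksquare$$

The decoder uses $m_0=8D$ traces $r_1,\dots,r_{m_0}$. Split a candidate $s\in\{0,1\}^n$ into $\lceil n/M\rceil$ parts $s^k$, each of length $M$ except possibly the last. Its score is
$$\mathrm{score}(s)=\prod_{i=1}^{m_0}\ \max_{r_i=r_i^1r_i^2\cdots}\ \prod_kP_{s^k}(r_i^k).$$
The decoder returns a candidate $\hat t$ of maximum score. One can be found by dynamic programming, with one pointer into each trace and an exhaustive search over each part. If some trace is longer than $2n$, the decoder gives up. This happens with probability at most $m_0(4q)^n$. For rational rates, the running time is $2^Mn^{O(m_0)}$ times a polynomial in their description length.

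The score of any candidate is at most its likelihood. A trace of length at most $2n$ can be cut in at most $(3eM)^{\lceil n/M\rceil}\le q^{-6n/M}$ ways. So the score of $t$ is at least $q^{48Dn/M}$ times its likelihood, and
$$\prod_i\frac{P_{\hat t}(r_i)}{P_t(r_i)}\ge q^{48Dn/M}.$$

Fix a candidate $s$ with $d=\mathrm{ed}(s,t)\ge6Dn/M$. Apply Markov's inequality to the square root of the likelihood ratio. By Lemma 4.1, the probability that $s$ satisfies the last display is at most
$$q^{-24Dn/M}\,\mathrm{BC}(s,t)^{8D}\le q^{-4d}q^{8d}=q^{4d}.$$
There are at most $\binom{n+d}{d}4^d\le q^{-3d}$ candidates at edit distance $d$. Summing over $d$ shows that $\mathrm{ed}(\hat t,t)<6Dn/M$, except with probability at most
$$2q^{6Dn/M}+m_0(4q)^n\le q^{q^2n}.$$

Finally, given $m\le q^{-1/8}$, take the largest power of sixteen $K$ for which $8D\le m$. Such a $K\ge1$ exists once $m$ exceeds a suitable power of $\log(1/q)$. We have $K\le m^{2/5}\le q^{-1/20}$ and
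$$6Dn/M=\tilde O(qn/K)=\tilde O(qn\,m^{-2/5}).$$
This gives the upper bound.

*Theorem 4.1:* For every $0\le p<1/2$ there are $C,q_0>0$ with the following property. Suppose that
$$q_1,q_2\le q\le q_0,\qquad n\ge q^{-2},\qquad \log^C(1/q)\le m\le q^{-1/8}.$$
Given $n$, $q$, the channel rates and $m$ traces of any $t\in\{0,1\}^n$, the decoder returns a string $\hat t$ with
$$\mathrm{ed}(\hat t,t)\le qn\,m^{-2/5}\log^C(1/q)$$
with probability at least $1-q^{q^2n}$. For fixed $q$ and fixed rational rates, it runs in time polynomial in $n$.

## V. SPARSE TRANSMITTED STRINGS

Here we take $0<p<1/2$ and $q_2\le q_1=q$, and show that the exponent $2/5$ cannot be improved. As in [7], we embed many independent binary decisions in one string. We bound the information about each decision by a polynomial chaos expansion, of the kind used for directed polymers [1]. In this section $K$ denotes a new large parameter, and $c,C$ denote positive constants whose values may change.

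An input bit produces no output with probability $\delta=q(1-q_2)$. The channel can therefore be simulated in three stages:

1. flip each bit with probability $p$;
2. delete each bit with probability $\delta$;
3. replace each surviving bit by a random nonempty word with the appropriate conditional law.

It suffices to prove the lower bound for the first two stages.

Let $a=\lceil K/q\rceil$ and $k=\lfloor c_0K/\ln^2K\rfloor$. Here $c_0$ is a small constant, $K$ is large in terms of $c_0$, and $K\le q^{-1/4}$. For $b\in\{0,1\}^k$, the *segment* $t_b$ has length $3ka$. It has 1's at the positions $(k+i)a+b_i$ for $0\le i<k$, and 0's elsewhere.

*Lemma 5.1 (Moving a 1 is hard to see):* If $b$ and $b'$ differ in one coordinate, the trace laws $P_b,P_{b'}$ of the two segments satisfy
$$\sum_y\Big(\sqrt{P_b(y)}-\sqrt{P_{b'}(y)}\Big)^2=O(K^{-5/2}\ln K).$$

*Proof:* The number $Z$ of deletions has the same law for both segments. Except with probability $e^{-ckK}$, the ratio $\delta'=Z/(3ka)$ lies in $[\delta/2,2\delta]$. Condition on such a value of $Z$. Then $Z=O(kK)$, which is less than $a/3$.

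As a reference law, take $3ka-Z$ independent Bernoulli($p$) bits, with standardized versions $\xi_j$. An input 1 that lands at position $j$ contributes a likelihood factor $1+\kappa\xi_j$, where $\kappa=\theta/\sqrt{p(1-p)}$. The density of the trace is therefore
$$L_b=\sum_S\kappa^{|S|}\sum_Af_{b,S}(A)\,\xi_A .$$
Here $S$ ranges over subsets of the $k$ ones, and $f_{b,S}(A)$ is the conditional probability that they all survive and land on the set $A$. Since $Z<a/3$, the set $A$ determines $S$, whichever $b$ is used. Terms with different $S$ are thus orthogonal.

Let $B_g$ be the probability mass function of the $\mathrm{Binomial}(g,1-\delta')$ law. Its Fourier transform has modulus at most $e^{-c\delta'gx^2}$ for $x\in[-\pi,\pi]$. With $s=\delta'g\ge1$, inversion and Parseval's identity give
$$\|B_g\|_\infty,\ \|B_g\|_2^2\le Cs^{-1/2},$$
$$\|B_{g+1}-B_g\|_\infty\le Cs^{-1},\qquad\|B_{g+1}-B_g\|_2^2\le Cs^{-3/2}. \tag{5}$$

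Given $Z$, the deleted set is uniform. We may therefore generate it by deleting independently at rate $\delta'$ and conditioning on the total.

A set $S$ of $r\ge1$ ones divides the rest of the segment into gaps of lengths $g_0,\dots,g_r$. We have $g_j=d_ja+O(1)$ for positive integers $d_j$, with $d_0,d_r\ge k$. If $x_0,\dots,x_r$ are the numbers of survivors in these gaps prescribed by $A$, then
$$f_{b,S}(A)=(1-\delta')^r\,\frac{\prod_{j=0}^rB_{g_j}(x_j)}{B_{3ka}(3ka-Z)}.$$
The denominator is the probability of the mode, so it is at least $c/\sqrt{kK}$. Bounding the last factor in the supremum norm and the others in the Euclidean norm, we get
$$\|f_{b,S}\|_2^2\le\frac C{\sqrt{kK}}\prod_{j=1}^{r-1}\frac C{\sqrt{d_jK}}. \tag{6}$$

Since $\sum_{d\le k}(dK)^{-1/2}\le2\sqrt{k/K}$, the sum of (6) over all $S$ of size $r$ is at most $(C\sqrt{k/K})^r$. Hypercontractivity with $\nu=3\ln K$ now gives
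$$\|L_b-1\|_\nu^2\le\sum_{r\ge1}\big(C\nu\sqrt{k/K}\big)^r\le(2e)^{-2},$$
provided $c_0$ is small. So $L_b<1/2$ with reference probability at most $K^{-3}$.

Suppose that $b$ and $b'$ differ at $i$. Only sets $S$ containing $i$ contribute to $L_b-L_{b'}$. For such a set, the two gaps adjacent to $i$ change in length by 1. Change them one at a time. By (5), differencing gap $j$ multiplies the bound (6) by $C/(d_jK)$.

Sum first over the length of the differenced gap, if it is an inner gap, and then over the other inner gaps on each side of $i$. This gives
$$\|L_b-L_{b'}\|_2^2\le\frac C{\sqrt{kK}}\Big(\sum_{d\ge1}(dK)^{-3/2}+\frac1{kK}\Big)\Big(\sum_{r\ge0}\big(C\sqrt{k/K}\big)^r\Big)^2=O(K^{-5/2}\ln K).$$
The term $1/(kK)$ covers the case in which the differenced gap is the first or the last.

Finally, $(\sqrt{L_b}-\sqrt{L_{b'}})^2$ is at most $2(L_b-L_{b'})^2$ where $L_b\ge1/2$, and at most $|L_b-L_{b'}|$ everywhere. By Cauchy–Schwarz its reference mean is at most
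$$2\|L_b-L_{b'}\|_2^2+K^{-3/2}\|L_b-L_{b'}\|_2=O(K^{-5/2}\ln K).$$
Averaging over $Z$ completes the proof. ■

Now let $m\le q^{-1/8}$ and $n\ge q^{-2}$. Take $K=C_3(m\ln2m)^{2/5}$ for a large constant $C_3$. Form $t$ from $\lfloor n/(3ka)\rfloor$ segments followed by 0's, choosing all the decision bits independently and uniformly. Write $b$ for the vector of all these bits. It has length $F=\Theta(qn/K)$.

Give the decoder the output of each segment separately in each of the $m$ transmissions, and call this data $Y$. The squared Hellinger distance of Lemma 5.1 is subadditive over independent observations. So if $C_3$ is large, changing one bit of $b$ changes the law of $Y$ by at most $0.1$ in total variation.

Even when all the other bits are known, any guess of $b_i$ therefore errs with probability at least $0.45$. The binary entropy of $x$ is at least $2\min(x,1-x)$. Hence, in bits,
$$H(b\mid Y)\ge\sum_iH\big(b_i\mid Y,(b_j)_{j\ne i}\big)\ge0.9F.$$

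It remains to pass to edit distance. Describe a binary string by the sequence of lengths of its stretches of 0's before, between and after its 1's. One edit to the string causes at most two edits to this sequence. For our strings the sequence has $F+1$ terms, taken from a fixed set of at most ten values.

Thus any two of our strings within edit distance $\epsilon F$ of a common string have sequences within $4\epsilon F$ edits of each other. Counting edit scripts, at most $\exp(O(\epsilon\ln(1/\epsilon))F)$ of our strings lie within edit distance $\epsilon F$ of any given string. This is at most $2^{0.1F}$ for a small absolute constant $\epsilon$.

Suppose that a decoder comes within $\epsilon F$ of $t$ with probability $\gamma$. Conditioning on whether it does so gives
$$0.9F\le H(b\mid Y)\le1+0.1F\gamma+F(1-\gamma).$$
Since $F$ is large, $\gamma\le1/4$. This gives the lower bound.

*Theorem 5.1:* For every $0<p<1/2$ there are $c,q_0>0$ with the following property. Suppose that
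$$q_2\le q_1=q\le q_0,\qquad n\ge q^{-2},\qquad 1\le m\le q^{-1/8}.$$
For every decoder that uses $m$ traces, there is a string $t\in\{0,1\}^n$ on which its output satisfies
$$\mathrm{ed}(\hat t,t)\ge c\,qn\,(m\log2m)^{-2/5}$$
with probability at least $3/4$.

## VI. CONCLUSION AND FUTURE WORK

For a fixed flip probability $0<p<1/2$, a small insertion and deletion rate $q$, and $n\ge q^{-2}$, we have shown that the worst-case error is $qn\,m^{-2/5}$ up to powers of $\log(1/q)$, throughout the range $\mathrm{polylog}(1/q)\le m\le q^{-1/8}$.

We have not optimized the upper limit on $m$. Going substantially beyond it would require anchors that tolerate insertions and deletions inside their own zones. In particular, we do not know whether a number of traces independent of $n$ can bring the error below $q^An$ for every fixed $A$ and all sufficiently small $q$. It also remains open to close the logarithmic gap, and to attain the same accuracy in time polynomial in $n$, $m$ and $1/q$ together.
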